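# One Counting Argument for the Regret of Buyers with Unknown Valuations in Repeated Posted-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer faces a sequence of posted prices and learns about his mean valuation only by purchasing. Rhuggenaath et al. proved that a UCB buyer has regret $O(\sqrt{T\log T})$, that a Thompson Sampling buyer has regret $O(T^{2/3}\sqrt{\log T})$, and that both bounds survive strategic deviations. We derive all four bounds from one short count. While the buyer holds $n$ observations he makes $O(1)$ mistakes in expectation, and a mistake costs about $\sqrt{(\log T)/n}$. Hoeffding's inequality is used once, at a fixed sample size, and the sample means need no confidence event or union bound. The count also improves the guarantee for Thompson Sampling, and shows that a single initial purchase suffices for regret $O(\sqrt{T\log T})$.

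**Keywords:** Posted-price auctions · Regret analysis · UCB · Thompson Sampling

## 1 Introduction

An advertiser who is the only bidder for an impression simply accepts or refuses the reserve price. He discovers what the impression is worth only if he accepts. Over many rounds he must therefore pay to learn his own valuation. He may also refuse some profitable offers in the hope that the seller will lower the price.

Rhuggenaath, de Oliveira da Costa, Zhang, Akcay and Kaymak [10] proposed two algorithms for such a buyer, UCB-NS and TS-NS. They also proposed a wrapper, BUYER-STRAT, that adds periods of strategic behaviour to either one. Their main result [10, Propositions 1–4] says that, for every sequence of $T$ prices:

- UCB-NS and its strategic version have regret $O(\sqrt{T\log T})$;
- TS-NS with $\lceil c_NT^{2/3}\rceil$ initial purchases, and its strategic version, have regret $O(T^{2/3}\sqrt{\log T})$.

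This paper gives a simpler proof of that result. Suppose that the mean of the first $n$ observations is off by $Z/\sqrt n$. Until the next purchase, a UCB buyer makes at most $e^{Z^2/2}$ mistakes, and each costs at most $(Z+\sqrt{2\log T})/\sqrt n$. The tail of $Z$ is at most $2e^{-2z^2}$, so the product has mean $O(\sqrt{(\log T)/n})$. Summing over $n$ finishes the proof.

The argument has three advantages. First, it replaces the separate probabilistic analyses of underestimation and overestimation by one product, the number of mistakes times their size. Second, it covers all four algorithms: Thompson Sampling needs only a different waiting time and a Gaussian tail bound, and strategic rounds add one term. Third, it improves the Thompson Sampling bound to $O(N+\sqrt{T\log T})$ for any number $N\ge1$ of initial purchases.

Section 2 compares the argument with earlier ones, and Sect. 3 fixes the model. Section 4 contains the whole proof, and Sect. 5 concludes. The Appendix gives a refinement that the main result does not need.

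## 2 Related Literature

Two lines of work are relevant: regret bounds for bidders with unknown valuations, and waiting-time arguments for bandits.

The proofs in [10] treat UCB-NS and TS-NS separately. Each divides the regret into missed purchases and overpayments, and then divides the overpayments according to a confidence event. The shortest complete proof of a bound of the UCB type for this problem that we know is the earlier one of Weed, Perchet and Rigollet [12, Theorem 1]. It concerns second-price auctions, where the highest competing bid plays the role of the price, and it uses a slightly smaller bonus. That proof also has two parts. Underbidding is controlled in every round by a union bound over all possible sample sizes. Overbidding is controlled by a second application of Hoeffding's inequality and a tail integral. Achddou, Cappé and Garivier [1] use the same division for their worst-case bounds. The textbook alternative conditions on all confidence intervals being valid at once [11]. Our proof needs neither the two separate estimates nor simultaneous control of the sample means. It also applies to Thompson Sampling, whose index can fall below the mean with constant probability.

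Waiting-time arguments come from the bandit literature. Honda and Takemura [8] bound the wait for the next pull by an exponential of the current estimation error, and Honda [7] applies this to a UCB-type policy. Agrawal and Goyal [2,3] use a geometric waiting time for Thompson Sampling. We borrow both devices. Those analyses compare the index with a level strictly below the mean, which makes the waits decay with $n$, and they handle overestimation separately. Our observation is that with posted prices the index can be compared with the mean itself. The waits are then merely bounded in expectation, but this suffices because mistakes of both kinds shrink like $n^{-1/2}$. The count of strategic rounds in Sect. 4.2 is taken from [10].

## 3 Problem Formulation

There are $T\ge2$ rounds. In round $t$ the seller posts a price $p_t\in[0,1]$, and the buyer either purchases ($a_t=1$) or refuses ($a_t=0$). The price range is implicit in [10], where a round is charged regret at most $1$. A purchase reveals a valuation $v_t\in[0,1]$. It is drawn from an unknown distribution $\mathcal D$ with mean $\nu$, independently of $p_t$, $a_t$ and the past.

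The loss in round $t$ and the regret are
$$
\ell_t=\max\{\nu-p_t,0\}-a_t(\nu-p_t),\qquad R_T=\sum_{t=1}^T\ell_t,\qquad \mathcal R_T=\mathbb E\{R_T\}.
$$
Thus $\ell_t=|\nu-p_t|\le1$ if the buyer refuses a price below $\nu$ or accepts a price above $\nu$, and $\ell_t=0$ otherwise. The seller may randomize and may use everything that happened before round $t$. Fixed price sequences are a special case.

## 4 Algorithms and Analysis

We analyse the two non-strategic algorithms in a form that tolerates interruptions. The strategic case then follows by counting the interruptions.

### 4.1 Non-strategic Buyers

Let $n_t$ be the number of valuations recorded before round $t$, and let $\bar v_t$ be their average. Both algorithms of [10] buy unconditionally in the first $N\ge1$ rounds and record the valuations. Afterwards they buy, and record $v_t$, if and only if
$$
p_t\le I_t:=\bar v_t+\frac{b_t}{\sqrt{n_t}} .
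$$
They differ in the choice of $b_t$.

- **UCB-NS**, modelled on UCB1 [5], takes $N=1$ and $b_t=\sqrt{2\log t}$.
- **TS-NS** draws a fresh $b_t\sim\mathcal N(0,1)$, independent of $p_t$ and the past.

Call a round *regular* if it is decided by this rule, and *forced* otherwise. The initial purchases are forced, so regular rounds have $t\ge2$ and $n_t\ge1$. We also let the buyer declare any later round forced, before $b_t$ is drawn. In such a round he may act as he likes, and he chooses whether to record $v_t$ before seeing it. Let $K$ be the number of forced rounds. A non-strategic buyer has $K\le N$.

**Stages.** Draw $X_1,\dots,X_T$ i.i.d. from $\mathcal D$ in advance, independently of all other randomness, and let the $n$-th recorded valuation be $X_n$. Each entry is independent of the play before its use, so the law of the game is unchanged (this is the usual reward-stack model [9, Sect. 4.6]). Put
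$$
Z_n=\sqrt n\,\Bigl|\frac{X_1+\dots+X_n}{n}-\nu\Bigr|,\qquad B=\sqrt{2\log T}.
$$
*Stage $n$* is the set of regular rounds with $n_t=n$. It may be empty, and a purchase ends it. A *mistake* is a regular round with $\ell_t>0$. Let $W_n$ be the number of mistakes in stage $n$.

In a mistake the price lies between $\nu$ and $I_t$. Hence every round of stage $n$ satisfies
$$
\ell_t\le|I_t-\nu|\le\frac{Z_n+|b_t|}{\sqrt n}. \tag{1}
$$
Hoeffding's inequality [6] for i.i.d. variables in $[0,1]$ states that $\mathbb P\{Z_n>z\}\le2e^{-2z^2}$ for all $z\ge0$. Therefore
$$
\mathbb E\{e^{\lambda Z_n^2}\}\le1+\int_1^\infty 2u^{-2/\lambda}\,du=\frac{2+\lambda}{2-\lambda}\qquad(0<\lambda<2). \tag{2}
$$
We will also use $z\le e^{z^2/2}$ and $\sum_{n=1}^Tn^{-1/2}\le2\sqrt T$.

**Proposition 1.** *UCB-NS with $K$ forced rounds satisfies*
$$
\mathcal R_T\le\mathbb E\{K\}+\bigl(6+\tfrac{10}{3}B\bigr)\sqrt T .
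$$
*In particular, a non-strategic buyer has $\mathcal R_T=O(\sqrt{T\log T})$.*

*Proof.* A mistaken refusal in stage $n$ requires $I_t<\nu$. This forces $b_t<Z_n$, that is, $2\le t<e^{Z_n^2/2}$. There are at most $e^{Z_n^2/2}-1$ such integers $t$, and the stage has at most one purchase. So $W_n\le e^{Z_n^2/2}$, and (1) gives
$$
R_T\le K+\sum_{n=1}^T e^{Z_n^2/2}\,\frac{Z_n+B}{\sqrt n}.
$$
By (2), the $n$-th term has mean at most $\mathbb E\{e^{Z_n^2}+Be^{Z_n^2/2}\}/\sqrt n\le(3+\tfrac53B)/\sqrt n$. Summing over $n$ proves the claim. □

For Thompson Sampling, the wait until $b_t\ge Z_n$ is geometric instead of deterministic.

**Proposition 2.** *TS-NS with $K$ forced rounds satisfies*
$$
\mathcal R_T\le\mathbb E\{K\}+2+(42+18B)\sqrt T .
$$
*In particular, a non-strategic buyer has $\mathcal R_T=O(N+\sqrt{T\log T})$ for every $N\ge1$.*

*Proof.* Condition on $X=(X_1,\dots,X_T)$. Each new $b_t$ is still standard normal and independent of $p_t$ and the past. Since $(z+u)^2/2\le z^2+u^2$, the probability that $b_t\ge Z_n$ is
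$$
q=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(Z_n+u)^2/2}\,du\ \ge\ \frac{e^{-Z_n^2}}{\sqrt{2\pi}}\int_0^\infty e^{-u^2}\,du\ \ge\ \frac{e^{-Z_n^2}}{3}.
$$
So, whatever the past, each price below $\nu$ offered in stage $n$ is accepted with probability at least $q$, and acceptance ends the stage. The stage therefore has $k$ or more mistaken refusals with probability at most $(1-q)^k$. Allowing for one purchase, we get
$$
\mathbb E\{W_n\mid X\}\le1+\sum_{k\ge1}(1-q)^k=\frac1q\le3e^{Z_n^2}. \tag{3}
$$
Since $\mathbb P\{|b_t|>B\}\le2e^{-B^2/2}=2/T$, the rounds with $|b_t|>B$ cost at most $2$ in expectation. Applying (1) to the other mistakes and using (3) yields
$$
\mathcal R_T\le\mathbb E\{K\}+2+\sum_{n=1}^T\mathbb E\Bigl\{3e^{Z_n^2}\,\frac{Z_n+B}{\sqrt n}\Bigr\}.
$$
By (2), the $n$-th term is at most $3\,\mathbb E\{e^{3Z_n^2/2}+Be^{Z_n^2}\}/\sqrt n\le(21+9B)/\sqrt n$. Summing over $n$ proves the claim. □

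With the choice $N=\lceil c_NT^{2/3}\rceil$ of [10], Proposition 2 gives $O(T^{2/3})$. This implies the bound $O(T^{2/3}\sqrt{\log T})$ stated there.

### 4.2 Strategic Buyers

BUYER-STRAT [10] follows a base algorithm, UCB-NS or TS-NS, for $N_1\ge1$ rounds. It then plays a *strategic cycle* of $N_2$ rounds. From then on, whenever no cycle is running, it tosses a coin. With probability $p_{cycle}$ it starts a cycle of $L$ rounds, and otherwise it gives one round to the base algorithm. During a cycle it accepts only prices up to a target computed from past data. The way the targets are chosen plays no role below.

**Proposition 3.** *Let $A_N,A_p,A_L>0$ be constants. Run BUYER-STRAT with any $N_1\ge1$, any targets, and*
$$
N_2=\lceil A_N\sqrt{T\log T}\rceil,\qquad p_{cycle}=\min\{1,A_pT^{-1/2}\},\qquad L=A_L\sqrt{\log T},
$$
*where $L$ is rounded to a positive integer. Then $\mathcal R_T=O(\sqrt{T\log T})$ with base algorithm UCB-NS, and $\mathcal R_T=O(N+\sqrt{T\log T})$ with base algorithm TS-NS.*

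*Proof.* Declare the rounds in cycles forced. At most $T$ coins are tossed, so
$$
\mathbb E\{K\}\le N+N_2+T\,p_{cycle}\,L=N+O(\sqrt{T\log T}).
$$
Now apply Proposition 1 or Proposition 2. □

Taking $N_1=\lceil T^{2/3}\sqrt{\log T}\rceil$, and $N=\lceil c_NT^{2/3}\rceil$ for TS-NS, gives Propositions 3 and 4 of [10]. All four regret bounds are now proved.

*Remark 4.* The base algorithm may learn from purchases made during cycles or ignore them, since forced rounds allow both. Its clock may also be paused during cycles. The proof of Proposition 1 uses only that the values of $t$ in $b_t=\sqrt{2\log t}$ are distinct integers between $2$ and $T$.

## 5 Conclusion

The regret bounds of [10] follow from multiplying the number of mistakes between consecutive observations by the size of a mistake. The argument holds against adaptive sellers and tolerates arbitrary forced rounds. It also shows that TS-NS does not need a long initial phase. We have not revisited the separate question, also studied in [10], of how strategic cycles influence the seller's prices.

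## Appendix: Removing the Logarithm for Thompson Sampling

The cutoff $B$ in Proposition 2 can be replaced by a stage-dependent one, of the kind used in the MOSS index [4].

**Proposition 5.** *TS-NS with $K$ forced rounds satisfies $\mathcal R_T\le\mathbb E\{K\}+66\sqrt T$.*

*Proof.* Let $B_n=\sqrt{\log(T/n)}$ and $x^+=\max\{x,0\}$. By (1),
$$
R_T\le K+\sum_{n=1}^TW_n\frac{Z_n+B_n}{\sqrt n}+\sum_{t\text{ regular}}\frac{(|b_t|-B_{n_t})^+}{\sqrt{n_t}} .
$$
For a standard normal $b$,
$$
\mathbb E\{(|b|-B_n)^+\}\le\frac{2}{\sqrt{2\pi}}\int_{B_n}^\infty ue^{-u^2/2}\,du\le e^{-B_n^2/2}=\sqrt{n/T}.
$$
Both $n_t$ and the status of round $t$ are fixed before $b_t$ is drawn. So the last sum has mean at most $\sqrt T$.

By (2) and (3), the first sum has mean at most $\sum_{n=1}^T(21+9B_n)/\sqrt n$. Comparison with an integral of a decreasing function gives
$$
\sum_{n=1}^T\frac{B_n}{\sqrt n}\le\int_0^T\sqrt{\frac{\log(T/x)}{x}}\,dx=\sqrt T\int_0^\infty\sqrt u\,e^{-u/2}\,du=\sqrt{2\pi T}.
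$$
The claim follows because $1+42+9\sqrt{2\pi}<66$. □
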